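# The Limit Set of Misspecified Moving Average Estimates: Finite for Invertible ARMA Data, a Closed Curve for Some Smooth Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationary points of the mean square prediction error of an invertible MA($q$) model that need not be correct. For every invertible ARMA process and every $q$, there are only finitely many. We also characterize the noninvertible ARMA processes for which there are infinitely many. In contrast, for infinitely many $q$ we construct a strictly positive $C^\infty$ spectral density whose best MA($q$) models form a closed curve. For invertible ARMA data, it follows that the associated Robbins-Monro recursion converges under the Kushner–Clark condition if it stays in a compact set of invertible models. For our smooth densities it need not converge. For Gaussian data with a positive $C^\infty$ density, every best model is almost surely a cluster point of the least squares estimates.

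## 1 Introduction

This paper concerns the possible limits of estimates of an incorrect moving average model. Let $Y_t$ be a real, mean zero, stationary series with $EY_tY_{t+k}=\int z^kg\,dm$. Here $m$ is normalized Lebesgue measure on the unit circle $\mathbb T$, and $g$ is the spectral density. Write $C(z)=C_\theta(z)=1+\theta_1z+\dots+\theta_qz^q$, and let $\Theta\subset R^q$ be the set of $\theta$ for which $C$ has no zero in the closed unit disk. The mean square one-step prediction error of the model is

$$V(\theta)=\int \frac{g}{|C|^2}\,dm .\tag{1}$$

Let $\Theta_0$ be the set of zeros of $\nabla V$ in $\Theta$, and let $\Theta^*\subseteq\Theta_0$ be the set of global minimizers.

Recursive estimates are analyzed by means of recursions

$$\theta_t=\theta_{t-1}-\delta_t\nabla V(\theta_{t-1})+\delta_tw_t,\qquad \delta_t\ge0,\quad \delta_t\to0,\quad \sum\delta_t=\infty,\tag{2}$$

whose errors satisfy the Kushner–Clark condition: for each $\Delta>0$,

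$$\lim_{t\to\infty}\max\Big\{\Big\|\sum_{i=t+1}^{t'}\delta_iw_i\Big\|:\ \sum_{i=t+1}^{t'}\delta_i\le\Delta\Big\}=0.\tag{3}$$

The nonrecursive least squares estimate $\hat\theta_t$ minimizes the function $V_t$ obtained from (1) by replacing $g$ with the periodogram of $Y_1,\dots,Y_t$.

Under misspecification the limit set of the estimates can have several elements (Kabaila, 1983; Tanaka and Huzii, 1992) or infinitely many (Pötscher, 1991). Findley (2002) raised the question of whether estimates then settle on one element or oscillate. He proved that a scalar recursion staying away from the boundary settles when its set of zeros is finite. Cantor and Findley (2006, Proposition 4.5) verified finiteness for $q=1$ and invertible ARMA data, where $V'$ is a nonzero rational function of one variable. That argument does not extend to $q>1$, because the gradient of a rational function of several variables can vanish along a curve.

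Part (a) of our Theorem proves finiteness for every $q$ and every invertible ARMA process, with no genericity assumption. It also shows that the exceptions among noninvertible ARMA processes have one explicit form, which requires at least $q+1$ spectral zeros. This might suggest that a positive density always has finitely many best models. Part (b) shows that this is false, even for $C^\infty$ densities. Parts (c) and (d) draw the consequences for the oscillation question.

The closest related work concerns a different criterion, that of $H^2$ model reduction. There, finiteness was proved for systems with distinct poles: see Hanzon, Maciejowski and Chou (2007) for reduction by one order, and [10] for general orders. Lagauw, Kayser and De Moor (2026) study the number of stationary points. Our Lemma 1 is an analogue of the classical interpolation conditions for that problem (Meier and Luenberger, 1967).

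The step from finiteness to convergence in (c) is standard (Benaïm, 1996). Tadić (2015) obtains a single limit without finiteness, but requires a rate in the noise condition. The second assertion of (c) shows that (3) alone is not enough. Part (d) is a relative of the oscillation of misspecified posteriors found by Berk (1966). The main contributions are (a) and (b).

## 2 The Theorem and Lemmas

For a rational function $A$, write $\tilde A(z)=A(1/z)$, without conjugating coefficients. If the coefficients are real, then $\tilde A=\bar A$ on $\mathbb T$.

**Theorem**

(a) *Let $g=|N/D|^2$, where $N\ne0$ and $D$ are real polynomials of degrees $r$ and $p$, and $D$ has no zero in the closed unit disk. Put $k=\max(r,p+q)$. If $g$ has at most $q$ distinct zeros on $\mathbb T$, then*

$$\#\Theta_0\le 2^q\binom{k+1}{q}.\tag{4}$$

*For any $g$ of this rational form, $\Theta_0$ is infinite if and only if*

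$$g=\frac{\sigma^2}{2}\,|C_\theta+\eta\tilde C_\theta|^2,\qquad S+\eta\tilde S=0\tag{5}$$

*for some $\theta\in\Theta$, some $\sigma^2>0$, a real finite Blaschke product $\eta$ divisible by $z^{q+1}$, and a real polynomial $S\neq0$ of degree at most $q$ with $S(0)=0$. In that case $\Theta^*$ is the intersection of $\Theta$ with an affine space of positive dimension, and $\Theta_0\setminus\Theta^*$ obeys the bound (4).*

(b) *For infinitely many $q$, there is a strictly positive $C^\infty$ spectral density for which $\Theta^*$ is a real analytic simple closed curve.*

(c) *If $g$ is as in (a) and strictly positive, then every solution of (2)–(3) that stays in a compact subset of $\Theta$ converges to a point of $\Theta_0$. For the densities of (b), there is such a solution, with $\delta_t=1/t$ and $w_t\to0$, whose set of cluster points is the whole curve.*

(d) *Let $Y_t$ be Gaussian, with $g$ strictly positive and $C^\infty$. Let $\hat\theta_t$ minimize $V_t$ over a compact set $\Theta_1$ with $\Theta^*\subseteq\Theta_1\subset\Theta$. Then, almost surely, the set of cluster points of $\hat\theta_t$ is exactly $\Theta^*$.*

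We shall use the following observation several times. If $\inf g>0$, Fatou's lemma shows that $V\to\infty$ at the boundary of the bounded set $\Theta$. The sublevel sets of $V$ are then compact.

The first three lemmas prove (a), and in them $g$ is as in (a).

**Lemma 1** *Let $\theta\in\Theta_0$ and $\sigma^2=V(\theta)$. There is a real polynomial $J$ of degree less than $k-q$ (zero if $k=q$) such that $H=z^{q+1}J/D$ satisfies*

$$g=\sigma^2C\tilde C+\tilde C^2H+C^2\tilde H.\tag{6}$$

**Proof.** Write $g/(C\tilde C)=\sigma^2+U+\tilde U$, where $U$ is real, rational, analytic on the closed disk and zero at $0$. The polynomial $C^*=z^q\tilde C$ has degree $q$, and all its zeros lie in the open disk. For $1\le j\le q$,

$$0=-\frac12\frac{\partial V}{\partial\theta_j}=\int(\sigma^2+U+\tilde U)\frac{z^j}{C}\,dm=\frac1{2\pi i}\oint\frac{U(z)}{zC^*(z)}\,z^{q-j}\,dz .$$

Hence $U/(zC^*)$ has no pole in the closed disk. So $H=UC/\tilde C$ is analytic there, is divisible by $z^{q+1}$, and satisfies (6).

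On $|z|\ge1$, including $\infty$, the functions $\tilde C$ and $\tilde D$ have no zeros and $\tilde H$ is analytic. Solving (6) for $H$ shows that $DH$ is a polynomial and that $H=O(|z|^{k-p})$ at $\infty$. ■

After multiplication by $D\tilde D$, both sides of (6) are Laurent polynomials of degree at most $k$, invariant under $z\mapsto1/z$. Thus (6) is a system of $k+1$ polynomial equations in the $k+1$ unknowns $(\theta,\sigma^2,J)$, which we now allow to be complex. The equations have degree at most two in $\theta$ and at most one in $(\sigma^2,J)$.

By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $a^qb^{k+1-q}$ in $(2a+b)^{k+1}$. This is the right side of (4). The next lemma deals with the other solutions.

**Lemma 2** *If the solution given by Lemma 1 is not isolated among the complex solutions of (6), then (5) holds with the same $\theta$ and $\sigma^2$.*

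**Proof.** The solution lies on an irreducible algebraic curve of solutions. Let $\mathcal X$ be the compact Riemann surface of this curve, so that the unknowns are meromorphic functions on $\mathcal X$. A dot will denote differentiation with respect to a local coordinate. Differentiating (6) and dividing by $C\tilde C$ gives

$$(\sigma^2)^{\boldsymbol\cdot}+E/C+\tilde E/\tilde C=0,\qquad E=\sigma^2\dot C+2H\dot{\tilde C}+\tilde C\dot H .$$

Near the given solution, $E/C$ is analytic on the closed disk and vanishes at $0$. The three terms therefore have disjoint sets of Fourier frequencies, and each of them vanishes. By analytic continuation, $\sigma^2$ is constant on $\mathcal X$ and

$$\sigma^2\dot C+2H\dot{\tilde C}+\tilde C\dot H=0\tag{7}$$

throughout $\mathcal X$.

Suppose that a coefficient of $J$ has a pole on $\mathcal X$. In a local coordinate $\tau$ centered at the pole, write

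$$C=\tau^{-a}(C_1+O(\tau)),\qquad H=\tau^{-b}(H_1+O(\tau)),$$

where $C_1$ and $H_1$ are nonzero functions of $z$. Here $b>0$, and $a\ge0$ because $C(0)=1$. The coefficient of $\tau^{-a-b-1}$ in (7) is $-(2a+b)\tilde C_1H_1\ne0$, a contradiction. So the coefficients of $J$ are holomorphic on $\mathcal X$, and $H$ is constant along the curve.

It follows that $C$ is not constant. With $\eta=2H/\sigma^2$, equation (7) reads $\dot C+\eta\dot{\tilde C}=0$. Since $\eta$ has real coefficients, we obtain $S$ by taking the real or imaginary parts of the coefficients of a nonzero value of $\dot C$. Then $\eta=-S/\tilde S$ has modulus one on $\mathbb T$, so it is a finite Blaschke product. Substituting $H=\sigma^2\eta/2$ into (6) gives (5). ■

**Lemma 3** *Suppose that (5) holds, and put $h=C_\theta+\eta\tilde C_\theta$. Then $g$ has at least $q+1$ distinct zeros on $\mathbb T$, and for every $\theta'\in\Theta$,*

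$$V(\theta')=\sigma^2+\frac{\sigma^2}{2}\int\frac{|h-C_{\theta'}-\eta\tilde C_{\theta'}|^2}{|C_{\theta'}|^2}\,dm .\tag{8}$$

**Proof.** Write $C=C_{\theta'}$. The function $b=\eta\tilde C/C$ is a Blaschke product of degree $\deg\eta\ge q+1$, and it vanishes at $0$. It takes the value $-1$ at $\deg\eta$ distinct points of $\mathbb T$. For $\theta'=\theta$, these points are zeros of $g$.

The functions $1$ and $b$ are orthonormal in $L^2(m)$. Since $h(0)=1$ and $h\tilde\eta=\tilde h$, the function $h/C$ has inner product $1$ with each of them. Hence $\|h/C\|^2=2+\|h/C-1-b\|^2$, which is (8). ■

By (8), when (5) holds the set $\Theta^*$ is defined by the affine equation $C+\eta\tilde C=h$. This equation holds for $C_\theta+\lambda S$ for every real $\lambda$. In particular, every point of $\Theta_0$ that gives a nonisolated solution of (6) belongs to $\Theta^*$. This completes the proof of (a).

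We turn to (b). The plan is to place the zeros of $C$ close to $\mathbb T$, in such a way that a rescaling of $V$ approaches a function whose minimizers form a plane oval. A small correction of the density then makes $V$ exactly constant along a nearby curve. Lemma 4 chooses the oval, and Lemma 5 supplies the correction.

Put $x=2\cos\omega$ for $z=e^{i\omega}$, and let $\Pi_n(x)=2\cos n\omega$. This is a monic polynomial of degree $n$, and its zeros become dense in $(-2,2)$ as $n$ grows. If $n$ is an odd multiple of $n_0$, they include the zeros of $\Pi_{n_0}$.

We parametrize closed curves by $\zeta=e^{i\tau}$ and write $\partial=d/d\tau=i\zeta\,d/d\zeta$. We also put

$$\mathcal A=\{R^{-1}\le|\zeta|\le R\},\qquad \Delta c(\sigma,\zeta)=\frac{c(\sigma)-c(\zeta)}{\sigma-\zeta}.$$

**Lemma 4** *There exist a real quartic $\varphi(u,v)$, an integer $n_0$, and finitely many real linear forms $L_j$ with the following properties.*

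(i) *The real zero set $\Gamma$ of $\varphi$ is a simple closed curve on which $\nabla\varphi\ne0$.*

(ii) *The $L_j$ are nonzero multiples of $u+\xi_jv$, for distinct zeros $\xi_j$ of $\Pi_{n_0}$.*

(iii) *$\Gamma$ has a regular analytic parametrization $\gamma_0$ such that, for every $R>1$ close enough to $1$, there are closed arcs $I_j$ whose interiors cover $|\sigma|=R$ and for which $y_j=L_j\circ\gamma_0$ satisfies*

$$\operatorname{Im}y_j<0\ \text{ on } I_j,\qquad \Delta y_j\ne0\ \text{ on } I_j\times\mathcal A.\tag{9}$$

**Proof.** Begin with $\varphi=u^2+v^2+u^4+v^4-1$. Its zero set is a centrally symmetric oval of positive curvature. It is not an ellipse, since it has the symmetries of a square and is not a circle. Parametrize it so that $\det(\gamma_0,\partial\gamma_0)$ is constant. Then $\gamma_0(\tau+\pi)=-\gamma_0(\tau)$, so $\gamma_0$ has mean zero.

We claim that for each $\tau_0$ there is a linear form $L$ such that $y=L\circ\gamma_0$ takes the value $y(\tau_0)$ at exactly one other point $\tau_1$, and

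$$\partial y(\tau_0)>-\partial y(\tau_1)>0.\tag{10}$$

Choose linear coordinates in which $\gamma_0=(a,b)$ has $\gamma_0(\tau_0)=(1,0)$ and $\partial\gamma_0(\tau_0)=(0,1)$. Then $a\,\partial b-b\,\partial a=1$. For $\tau_1\neq\tau_0$, take $L=\det(\,\cdot\,,\gamma_0(\tau_1)-\gamma_0(\tau_0))$. A chord meets the oval only at its two ends, and does so transversally. Therefore

$$\partial y(\tau_0)=1-a(\tau_1)>0,\qquad \partial y(\tau_1)=\partial b(\tau_1)-1<0 .$$

Thus (10) holds wherever $\partial b-a>0$. This function has mean zero and vanishes at $\tau_0$. If it vanished identically, then $(1-a^2)/b^2$ would be constant and the oval would be a conic. So it is positive somewhere, and the claim follows.

Property (10) survives small changes of $\tau_0$ and $L$. Hence there are finitely many closed arcs $J_j$, whose interiors cover the circle, and forms $L_j$ for which (10) holds at every $\tau_0\in J_j$. After a linear change of $(u,v)$, applied also to $\varphi$, each $L_j$ is a multiple of some $u+\xi v$ with $|\xi|<2$. A small change of the forms gives (ii).

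Let $I_j=\{Re^{i\tau}:\tau\in J_j\}$ and $e=\log R$. We have $\operatorname{Im}y_j(\tau-ie)=-e\,\partial y_j(\tau)+O(e^3)$, which gives the first part of (9).

Suppose that the second part fails along a sequence $e\to0$, and pass to a convergent subsequence of the offending pairs. Their limits cannot coincide, because $y_j$ is locally injective near $J_j$. So the limits are a pair $\tau_0,\tau_1$ as in (10). The first member of each pair has $|\operatorname{Im}\tau|=e$, and the second has $|\operatorname{Im}\tau|\le e$. Equating the imaginary parts of $y_j$ gives $\partial y_j(\tau_0)\le|\partial y_j(\tau_1)|$, contrary to (10). ■

From now on, $n$ is an odd multiple of $n_0$, and $\xi_1,\dots,\xi_n$ are the zeros of $\Pi=\Pi_n$. Write points of $R^{2n}$ as $X=(u,v,\nu)$, identify $\Gamma$ with $\Gamma\times\{0\}$, and put

$$\Phi_0(X)=\varphi(u,v)^2+\nu^T\nu .$$

Let $\mathcal N\subset\mathbb C^{2n}$ be the open ball about $0$ of radius $1+\max_\Gamma\|X\|$.

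**Lemma 5** *The following holds for all sufficiently large such $n$. Let $L_j=\ell_j(u+\xi_jv)$, $1\le j\le n$, with real $\ell_j\ne0$. Let $\Lambda$ be a compact, piecewise smooth path in the closed upper half-plane. For each $K=1,2,\dots$, let $\Phi$, $w_j$, $c_j$ and $k_j(z,\cdot)$ be holomorphic on $\mathcal N$, with $\Phi$ real at real points and $k_j$ continuous on $\Lambda\times\mathcal N$. Suppose that, uniformly as $K\to\infty$,*

$$(\Phi,w_j,c_j,k_j)\to(\Phi_0,1,L_j,0).\tag{11}$$

*Then there are functions $F_j$, depending on $K$, holomorphic in a fixed half-plane $\operatorname{Im}z>-h_0$ with $h_0>0$, and tending to $0$ locally uniformly there, with the following property. For large $K$, the stationary points of*

$$\Phi^F(X)=\Phi(X)+2\operatorname{Re}\sum_j\Big\{w_j(X)F_j(c_j(X))+\int_\Lambda F_j(z)k_j(z,X)\,dz\Big\}\tag{12}$$

*in a fixed real neighborhood of $\Gamma$ form an analytic simple closed curve.*

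**Proof.** We may multiply $L_j$ by a positive constant by rescaling the argument of $F_j$. We may change its sign by replacing $F_j(z),c_j,w_j$ with $\overline{F_j(-\bar z)},-\bar c_j,\bar w_j$, and transforming the integral accordingly. So we can assume that the forms whose $\xi_j$ occur in Lemma 4 are the forms of that lemma.

Fix $R$ so close to $1$ that (9) holds, and so that the following hold on a slightly larger annulus:

- $\gamma_0$ is holomorphic and stays within distance $1/2$ of $\Gamma$;
- $(\nabla\varphi^T\nabla\varphi)\circ\gamma_0$ and $\partial\gamma_0^T\partial\gamma_0$ have no zeros;
- $\zeta$ and $1/\zeta$ are uniform limits of polynomials in $\gamma_0(\zeta)$.

For the last condition, note that $\zeta^{\pm1}$ extend from $\Gamma$ to holomorphic functions near $\Gamma$ in $\mathbb C^2$. A compact subset of $R^2$ has arbitrarily small polynomially convex neighborhoods. The Oka–Weil theorem (Hörmander, 1990, Section 2.7) gives uniform polynomial approximation on such a neighborhood.

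*The spaces.* Let $W$ be the Banach algebra of series $\sum a_k\zeta^k$ with norm $\sum|a_k|R^{|k|}$, and let $W^1$ be the Banach algebra of those $a$ with $\partial a\in W$. An element is called real if it is real on $\mathbb T$. Taking the real part on $\mathbb T$ is a bounded real-linear operation in both spaces.

If $G$ is bounded and holomorphic on $\mathcal N$, then $\gamma\mapsto G\circ\gamma$ maps a fixed ball about $\gamma_0$ in $(W^1)^{2n}$ holomorphically into $W^1$, with norm at most a constant times $\sup|G|$. This follows from Taylor expansion about $\gamma_0(\zeta)$ and Cauchy's estimates.

*The corrections.* For an index $j$ of Lemma 4, let $\psi_j$ be a function on $|\sigma|=R$ that is supported in $I_j$ and has an absolutely convergent Fourier series. For $c$ near $y_j$ in $W^1$, define $F_j$ by

$$F_j''(z)=\frac1{2\pi i}\int_{I_j}\frac{\psi_j(\sigma)\,d\sigma}{c(\sigma)-z},\qquad F_j(0)=F_j'(0)=0.\tag{13}$$

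By (9), $F_j$ is holomorphic in a fixed half-plane $\operatorname{Im}z>-h_0$ containing $c(\mathbb T)$. The singularities of $F_j$ move with $c$. As we now show, this prevents a loss of derivatives on composing with $c$.

Let $\mathcal B$ be the Banach algebra of series $\sum b_{ik}\sigma^i\zeta^k$ with norm $\sum|b_{ik}|R^{i+|k|}$. Evaluation on monomials shows that $\Delta:W^1\to\mathcal B$ is bounded. It also shows that

$$\mathcal Cb(\zeta)=\frac1{2\pi i}\oint_{|\sigma|=R}\frac{b(\sigma,\zeta)}{\sigma-\zeta}\,d\sigma$$

defines a contraction $\mathcal C:\mathcal B\to W$.

By (9), multiplying $1/\Delta y_j$ by a smooth cutoff in $\sigma$ that equals $1$ on $I_j$ gives an element $b_j\in\mathcal B$. On $\mathbb T$ we have

$$F_j''\circ c=\mathcal C\Big(\frac{\psi_jb_j}{1+b_j\,\Delta(c-y_j)}\Big).$$

The Neumann series shows that this is a holomorphic $W$-valued function of $(c,\psi_j)$, bounded near $(y_j,0)$. Since $\partial(F_j'\circ c)=(F_j''\circ c)\,\partial c$, the same is true of $F_j'\circ c$ and $F_j\circ c$ as $W^1$-valued functions.

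*The linear problem.* Take $c=y_j$. The function $(\partial y_j(\zeta))^2b_j(\sigma,\zeta)$ is holomorphic in $\zeta$ near $\mathcal A$. Its value $e_j(\sigma)$ at $\zeta=\sigma$ is nonzero on $I_j$. Subtracting this value removes the singularity of the kernel of $\mathcal C$. Since $W^1$ embeds compactly in $W$, we obtain

$$\partial^2(F_j\circ y_j)=\mathcal C(e_j\psi_j)+(\text{a compact operator applied to }\psi_j).$$

Let $W_0$ be the space of real elements of $W$ with mean zero. Given $h\in W_0$, let $h_+$ be its part with positive powers of $\zeta$. Take $\psi_j=\chi_jh_+/e_j$, where $\{\chi_j\}$ is a smooth partition of unity subordinate to the interiors of the $I_j$. Then

$$h\mapsto \partial^2\,2\operatorname{Re}\sum_jF_j\circ y_j$$

is the identity plus a compact operator on $W_0$. Its range is therefore closed and of finite codimension.

By the choice of $R$, the functions $\partial^2(P\circ\gamma_0)$, with $P$ a real polynomial in $(u,v)$, are dense in $W_0$. So those with $\deg P\le d_0$, for some $d_0$, fill out the range. The number $d_0$ does not depend on $n$, and we take $n>d_0$.

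The $L_j$ are pairwise nonproportional. Hence every polynomial of degree less than $n$ has the form $\sum_jP_j(L_j)$, with no $P_j$ of higher degree. We therefore add to each $F_j$ a free real polynomial $P_j$ of degree at most $d_0$. For the indices without an arc, we take $F_j=P_j$. With this addition,

$$(\psi,P)\mapsto\partial\,2\operatorname{Re}\sum_jF_j\circ y_j\quad\text{is onto the real elements of }W^1\text{ with mean zero.}\tag{14}$$

*The nonlinear problem.* For real $\gamma$ near $\gamma_0$, construct the $F_j$ from $(\psi,P)$, using $c=c_j\circ\gamma$ in (13). For real $\lambda$, put

$$\mathcal G_K(\gamma,\psi,P,\lambda)=(\nabla\Phi^F)\circ\gamma-\lambda\,\partial\gamma_0\ \in (W^1)^{2n},$$

where the gradient is taken with $F$ fixed. By the preceding steps, $\mathcal G_K$ is the real part of a bounded holomorphic map on a fixed ball. By (11) and Cauchy's estimates, it converges in $C^1$ near $(\gamma_0,0,0,0)$. The limit map vanishes at that point, and its derivative there is

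$$(\dot\gamma,\psi,P,\lambda)\mapsto\nabla^2\Phi_0(\gamma_0)\,\dot\gamma+2\operatorname{Re}\sum_j(F_j'\circ y_j)\nabla L_j-\lambda\,\partial\gamma_0 .$$

On $\Gamma$ we have $\nabla^2\Phi_0=2\nabla\varphi\nabla\varphi^T\oplus2I$. So the first term ranges over all real fields orthogonal to $\partial\gamma_0$. The inner product of the other terms with $\partial\gamma_0$ is the expression in (14) minus $\lambda\|\partial\gamma_0\|^2$. This ranges over all real elements of $W^1$. The derivative is thus surjective.

We now use the theorem of Graves (1950). It says that a map whose difference from a fixed bounded linear surjection has a small enough Lipschitz constant takes each ball onto a set containing a ball of proportional radius about the image of its center. Consequently, for large $K$, the map $\mathcal G_K$ has a zero, and these zeros tend to $(\gamma_0,0,0,0)$. At such a zero,

$$0=\int\partial(\Phi^F\circ\gamma)\,d\tau=\lambda\int\partial\gamma_0^T\partial\gamma\,d\tau,$$

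so $\lambda=0$. Hence $\gamma(\mathbb T)$ consists of stationary points, and $F_j\to0$.

Finally, $\Phi^F\to\Phi_0$ in $C^2$ on a real tubular neighborhood of $\Gamma$. If the tube is thin, then for large $K$ the restriction of $\Phi^F$ to each normal disk is strictly convex and has exactly one stationary point. By the implicit function theorem, these points form an analytic simple closed curve. This curve contains every stationary point in the tube. Since $\gamma$ meets every normal disk, the curve equals $\gamma(\mathbb T)$. ■

We now construct the density. Fix $n\ge9$ as in Lemma 5, and let $q=2n$ and $C_0=1+z^q$. Then $|C_0|^2=\Pi(x)^2$.

Let $\rho(z)=\rho_1(z^q)$, where $\rho_1\ge0$ is smooth and even, has integral $1$, and is supported in the right half of $\mathbb T$. Put $g_0=\rho|C_0|^2$. This function vanishes near the zeros of $C_0$.

For $w$ in the support of $\rho_1$, the maximum of $|1-bw||1-b\bar w|$ over $|b|\le1$ is attained at $b=-1$. Therefore

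$$\int\rho\log|1-az|\,dm=\frac1q\int\rho_1(w)\log|1-a^qw|\,dm$$

is maximal over $|a|\le1$ when $a^q=-1$. Factoring $C$ and applying Jensen's inequality, we obtain

$$\int\frac{g_0}{|C|^2}\,dm\ge\exp\int\rho\log\Big|\frac{C_0}{C}\Big|^2dm\ge1\qquad(\theta\in\bar\Theta).\tag{15}$$

The left side equals $1$ only if $|C|=|C_0|$ on an arc, that is, only if $C=C_0$.

For invertible $C$ near $C_0$, the function $|C|^2$ is proportional to

$$Q(x)=\prod_{j=1}^n\{(x-x_j)^2+d_j^2\},$$

with $x_j$ near $\xi_j$ and $d_j>0$ small. The $(x_j,d_j)$ are analytic coordinates on this part of $\Theta$. For even functions, $dm=\mu(x)\,dx/2\pi$, where $\mu(x)=2(4-x^2)^{-1/2}$. Put $\mu_j=\mu(\xi_j)$. Since $\int\log|C|\,dm=0$,

$$V=e^{Z}\int\frac gQ\,dm,\qquad Z=\int\log Q\,dm=\frac12\sum_j\int_{-d_j}^{d_j}\mu(x_j+it)\,dt .\tag{16}$$

Let $\alpha_j=1/(x-\xi_j)$, let $\langle\cdot\rangle$ denote integration against $\rho\,dm$, and put $M_j=\langle\alpha_j^2\rangle>0$. Applying (15) with all $d_j=0$ gives $\langle\alpha_j\rangle=0$. For $j\ne l$ we have $\alpha_j\alpha_l=(\alpha_j-\alpha_l)/(\xi_j-\xi_l)$. It follows that products of distinct $\alpha$'s have mean zero, and that $\langle\alpha_j^2\alpha_l\rangle=M_j/(\xi_j-\xi_l)$.

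Now set $x_j=\xi_j+\varepsilon s_j$ and $d_j=\varepsilon^2b_j$. Expanding $\prod_j(1-\varepsilon s_j\alpha_j)^{-2}$ gives

$$\int\frac{g_0}Q\,dm=1+3\varepsilon^2\sum_jM_js_j^2+\varepsilon^3\Big\{2T(s)+4\sum_j\langle\alpha_j^3\rangle s_j^3\Big\}+O(\varepsilon^4),\tag{17}$$

where

$$T(s)=3\sum_{j\ne l}\frac{M_js_j^2s_l}{\xi_j-\xi_l}.$$

Call a function *separable* if it is a sum of functions of one coordinate each. Choose distinct $t_1,\dots,t_{n-2}>2$, and set

$$s_j=s_j^0+y_j,\qquad s_j^0=\frac{K}{3M_j}\sum_i\frac1{t_i-\xi_j},\qquad A(y)=\sum_i\Big(\sum_j\frac{y_j}{t_i-\xi_j}\Big)^2 .$$

Comparing the coefficients of $y_jy_l$ for $j\ne l$ gives

$$T(s)=KA(y)+T(y)+(\text{a separable polynomial}).\tag{18}$$

We have $A(y)=0$ exactly when $\sum_jy_j/(x-\xi_j)=(u+vx)\prod_i(x-t_i)/\Pi(x)$ for some $u,v$. Equivalently,

$$y_j=L_j(u,v)=\ell_j(u+\xi_jv),\qquad \ell_j=\prod_i(\xi_j-t_i)\big/\Pi'(\xi_j)\ne0 .$$

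Since $n\ge9$, we can add a separable polynomial to $T(y)$ to obtain a polynomial $\Psi(y)$, independent of $K$, such that $\Psi(L(u,v))=\varphi(u,v)^2$.

Fix $B$ with $|L_j|\le B-3$ on $\mathcal N$ for all $j$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $|y|\le B+\frac12$ and $0$ on $|y|\ge B+1$. For each $K$, take $\kappa$ so large that

$$\beta_j(y)=\frac{\kappa-3M_j(s_j^0+y)^2}{2\mu_j}$$

has positive real part for complex $|y|\le B+1$.

Choose smooth, compactly supported functions $a_j^0\ge0$ such that $a_j^0=\mu_j\beta_j^2$ on $[-B,B]$, and $a_j^0>\mu_j\beta_j^2$ at all other real points where $\beta_j\ge0$. Our density is

$$g=g_0+\varepsilon^6+\frac{2\varepsilon^4}{\mu(x)}\sum_j\Pi'(\xi_j)^2\,a_j\Big(\frac{x-\xi_j}{\varepsilon}-s_j^0\Big),\qquad a_j=a_j^0+\varepsilon\beta_j\chi\,(G_j+2\operatorname{Re}F_j).\tag{19}$$

The smooth real functions $G_j$ are chosen in the next lemma, and the $F_j$ will come from Lemma 5.

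Let $\|F\|$ be the maximum of the $|F_j|$ on $[-B-1,B+1]$. For fixed $K$, small $\varepsilon$ and $\|F\|\le1$, we have $a_j\ge0$. Then $g$ is smooth and even, and $g\ge g_0+\varepsilon^6>0$. Define

$$\Phi^F=\frac{V-1-n\kappa\varepsilon^2}{\varepsilon^3},\qquad E_j=3M_js_j^2+\frac{a_j^0(y_j)}{b_j}+\mu_jb_j-\kappa,$$

and write $\Phi$ for $\Phi^F$ when $F=0$. For $|y_j|\le B+1$,

$$E_j\ge\mu_j(b_j-\beta_j(y_j))^2/b_j,\qquad\text{with equality if }|y_j|\le B.\tag{20}$$

Finally, choose a linear map $L':R^{n-2}\to R^n$ with $A(L'\nu')=\|\nu'\|^2$. Introduce coordinates $X=(u,v,\nu',\nu'')$ by

$$y=L(u,v)+K^{-1/2}L'\nu',\qquad b_j=\beta_j(y_j)+\{\varepsilon\beta_j(y_j)/\mu_j\}^{1/2}\nu_j'' .\tag{21}$$

**Lemma 6** *For each $K$, the $G_j$ can be chosen independently of $\varepsilon$ and $F$ so that, as $\varepsilon\to0$,*

$$\Phi=\varepsilon^{-1}\sum_jE_j+\Phi_1(y,b)+O(\varepsilon),\tag{22}$$

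*uniformly for $|y_j|\le B+\frac12$ and $b_j$ in compact subsets of $(0,\infty)$. Here $\Phi_1$ is continuous, and it equals $KA(y)+\Psi(y)$ when $|y_j|\le B$ and $b_j=\beta_j(y_j)$ for all $j$.*

*Moreover, in the coordinates (21), $\Phi^F$ has the form (12), and (11) holds when first $\varepsilon\to0$ and then $K\to\infty$.*

**Proof.** Let

$$\mathcal P[a](y,h)=\frac h\pi\int\frac{a(z)\,dz}{(z-y)^2+h^2}$$

be the Poisson integral. Let $Q_j$ be $Q$ with its $j$th factor omitted. The $j$th term of the sum in (19) contributes exactly

$$\frac{\varepsilon^2}{b_j}\,\mathcal P[a_j\Omega_j](y_j,\varepsilon b_j)\tag{23}$$

to $\int g/Q\,dm$, where

$$\Omega_j(z)=\frac{\Pi'(\xi_j)^2}{Q_j(\xi_j+\varepsilon(s_j^0+z))}=1+2\varepsilon\sum_{l\ne j}\frac{s_l-s_j^0-z}{\xi_j-\xi_l}+O(\varepsilon^2).$$

The constant $\varepsilon^6$ contributes $O(\varepsilon^4)$, because partial fractions give

$$\int\frac{dm}Q=\sum_j\frac1{4d_j}\sum_\pm\frac{\mu(x_j\pm id_j)}{Q_j(x_j\pm id_j)}.\tag{24}$$

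For smooth, compactly supported $a$, we have $\mathcal P[a](y,h)=a(y)+h\,\mathcal Da(y)+O(h^2)$ with $\mathcal Da$ smooth. Also, $Z=\varepsilon^2\sum\mu_jb_j+\varepsilon^3\sum\mu'(\xi_j)s_jb_j+O(\varepsilon^4)$. Substituting these expansions and (17) into (16) gives (22).

When $|y_j|\le B$ and $b_j=\beta_j(y_j)$, we have $2a_j^0/b_j=\kappa-3M_js_j^2$. At such points, therefore,

$$\Phi_1=2T(s)+\sum_{j\ne l}\frac{(\kappa-3M_js_j^2)s_l}{\xi_j-\xi_l}+\sum_j(\mathcal Da_j^0+G_j)(y_j)+(\text{a separable polynomial}).$$

The first two terms add up to $T(s)$ plus a linear function. By (18), we obtain $\Phi_1=KA+\Psi$ by taking $G_j$ to be $-\mathcal Da_j^0$ plus a suitable polynomial.

It remains to pass to complex arguments. Suppose that the restriction of $a$ to a real diameter extends holomorphically to a neighborhood of the closed upper half-disk on that diameter. Replace the diameter by the upper semicircle to obtain a path $\Lambda$. If $y+ih$ lies inside the half-disk, the residue theorem gives

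$$\mathcal P[a](y,h)=a(y+ih)+\frac h\pi\int_\Lambda\frac{a(z)\,dz}{(z-y)^2+h^2}.\tag{25}$$

Since $a_j^0$ is a polynomial on $[-B,B]$, this shows that $\mathcal Da_j^0$, and hence $G_j$, is holomorphic for $|y|<B$.

Now use (25) with the semicircle of radius $B-1$. Together with (16), (17) and (24), it continues $\Phi$ holomorphically to $|y_j|<B-2$ and to $b_j$ in any fixed compact subset of the right half-plane, for small $\varepsilon$. The expansion (22) is uniform there. By (20) and (21), as $\varepsilon\to0$,

$$\Phi\to\nu''^T\nu''+\nu'^T\nu'+\Psi\big(L(u,v)+K^{-1/2}L'\nu'\big)$$

uniformly on $\mathcal N$, for large $K$. The right side tends to $\Phi_0$ as $K\to\infty$.

Lastly, $V$ is linear in $g$. Applying (23) and (25) to $\beta_j\chi\Omega_jF_j$ gives (12), with $\Lambda$ truncated at $\pm(B+1)$ and

$$c_j=y_j+i\varepsilon b_j,\qquad w_j=\frac{e^Z\beta_j(c_j)\Omega_j(c_j)}{b_j},\qquad k_j=\frac{\varepsilon e^Z}{\pi}\,\frac{(\beta_j\chi\Omega_j)(z)}{(z-y_j)^2+\varepsilon^2b_j^2}.$$

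Here $\chi=1$ on the semicircle. These functions have the required limits. ■

Lemmas 5 and 6 produce a curve of stationary points. The next lemma shows that it is the set of global minimizers, which proves (b).

**Lemma 7** *Let $\varepsilon=\varepsilon(K)$ tend to zero sufficiently fast, and let $F$ be given by Lemma 5. For large $K$, the set $\Theta^*$ of the density (19) is the curve obtained in that lemma.*

**Proof.** First fix $K$ and let $\varepsilon\to0$. Consider any global minimizers, for any choices of $F$ with $\|F\|\le1$. By (22) and (23),

$$\min V\le1+n\kappa\varepsilon^2+O(\varepsilon^3).\tag{26}$$

Since $g\ge g_0$, Fatou's lemma and (15) show that the minimizers tend to $C_0$. Near $C_0$, (16) and the Taylor expansion used in (17) give

$$V\ge1+c\sum_j\{(x_j-\xi_j)^2+d_j\}$$

for some $c>0$. So $y$ and $b$ are bounded at the minimizers.

Take a subsequence on which $(y,b)$ converges. By (16), (17), (23) and (26), its limit satisfies $\sum_jE_j\le0$. Here, if $b_j=0$, we interpret $a_j^0/b_j$ as $\infty$ when $a_j^0>0$ and as $0$ otherwise.

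On the other hand, $E_j\ge2(\mu_ja_j^0)^{1/2}-2\mu_j\beta_j$. By the choice of $a_j^0$, this is nonnegative, and it is positive unless $|y_j|\le B$. In view of (20), every such limit has $|y_j|\le B$ and $b_j=\beta_j(y_j)$.

Thus (22) applies at the minimizers when $\varepsilon$ is small. There, (23) also gives $|\Phi^F-\Phi|\le3n\|F\|$. We can therefore choose $\varepsilon(K)$ so small that (11) holds and, whenever $\|F\|\le1$, every minimizer satisfies $|y_j|\le B+1$ and

$$\Phi^F\ge\tfrac12\|\nu''\|^2+\|\nu'\|^2+\Psi(y)-\frac1K-3n\|F\| .\tag{27}$$

Now take $F$ from Lemma 5 and let $K\to\infty$. Then $\|F\|\to0$, and evaluation on $\Gamma$ gives $\min\Phi^F\le o(1)$. Since $\Psi$ is bounded for $|y_j|\le B+1$, (27) shows that $\nu'$ is bounded at the minimizers. Hence $\Psi(y)=\varphi(u,v)^2+o(1)$ there. A second use of (27) shows that $\nu'$, $\nu''$ and $\varphi(u,v)$ all tend to zero.

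For large $K$, the minimizers therefore lie in the neighborhood of Lemma 5, and so on its curve of stationary points. The minimum of $V$ is attained, and $V$ is constant along that curve. The curve is thus $\Theta^*$. ■

The last two lemmas concern the estimates.

**Lemma 8** *Assertion (c) holds.*

**Proof.** By (3) and Gronwall's inequality, on each stretch over which the weights sum to about $1$, the iterates follow a solution of $\dot\theta=-\nabla V$ with an error that tends to zero.

Suppose that $\liminf V(\theta_t)<\limsup V(\theta_t)$. By (a), there is a noncritical value $c$ strictly between these numbers. The flow does not increase $V$, and in time $1$ it carries the compact set $\{V\le c\}$ into $\{V\le c-e\}$ for some $e>0$. Starting from a late time with $V(\theta_t)<c$ and proceeding stretch by stretch, we obtain $\limsup V(\theta_t)\le c$. This is a contradiction.

So $V(\theta_t)$ converges. Every cluster point is then stationary, since otherwise $V(\theta_t)$ would drop by a fixed amount infinitely often. The set of cluster points is connected, because $\theta_t-\theta_{t-1}\to0$. By (a), it is a single point.

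For the second assertion, let $\gamma$ be a smooth periodic parametrization of the curve in (b). For $t\ge3$, take $\theta_t=\gamma(\log\log t)$ and $\delta_t=1/t$. Then (2) holds with $w_t=t(\theta_t-\theta_{t-1})=O(1/\log t)$ for large $t$, and this implies (3). ■

**Lemma 9** *Assertion (d) holds.*

**Proof.** We can write $Y_t=\sum_ia_ie_{t-i}$, with independent standard normal $e_i$ and $\sum|a_i|<\infty$. Also $V_t(\theta)=\sum_k\hat\gamma_t(k)\pi_k(\theta)$, where the $\hat\gamma_t(k)$ are the sample autocovariances and the $\pi_k$ are the Fourier coefficients of $|C_\theta|^{-2}$. The $\pi_k$ decay exponentially, uniformly on $\Theta_1$. By the ergodic theorem, $V_t\to V$ uniformly almost surely, so all cluster points lie in $\Theta^*$.

Any finite set of sample autocovariances is jointly asymptotically normal, and $t\operatorname{Var}\hat\gamma_t(k)$ is bounded uniformly in $k$ (Brockwell and Davis, 1991, Section 7.3). Hence $Z_t=\sqrt t\,(V_t-V)$ converges in distribution in $C(\Theta_1)$ to a centered Gaussian process with covariance

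$$2\int\frac{g^2}{|C_\theta|^2|C_{\theta'}|^2}\,dm .$$

Fix $\theta^*\in\Theta^*$ and an open neighborhood $U$ of it with $\Theta_1\setminus U\neq\emptyset$. The function

$$h(\theta)=\int|C_{\theta^*}/C_\theta|^2\,dm$$

belongs to the reproducing kernel Hilbert space of the limit process, and hence to the support of its law. By Parseval's identity, $h\ge1$, with equality only at $\theta^*$. Since $V\ge V(\theta^*)$,

$$D_t:=\sqrt t\,\Big\{\min_{\Theta_1\setminus U}V_t-V_t(\theta^*)\Big\}\ge\min_{\Theta_1\setminus U}Z_t-Z_t(\theta^*).$$

Therefore $\liminf P(D_t>c)>0$ for some $c>0$, and so $P(\limsup D_t>0)>0$.

Setting finitely many $e_i$ equal to zero changes $V_t$ by $O(1/t)$, uniformly on $\Theta_1$, almost surely. This follows from the summability of $|a_i|$ and of $\sup_{\Theta_1}|\pi_k|$. Kolmogorov's zero–one law now gives $\limsup D_t>0$ almost surely. Thus $\hat\theta_t\in U$ infinitely often. Applying this to a countable base of neighborhoods completes the proof of the lemma and of the Theorem. ■

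**Remark.** The proof of (b) gives no numerical value of $q$, and the smallest possible order is not determined here. The densities constructed are $C^\infty$, and we make no claim that they can be taken analytic. In (a) the data may be any ARMA process, but the fitted model is a pure moving average. The pole argument of Lemma 2 uses the inequality $a\ge0$, which can fail when an autoregressive factor is fitted as well. That case is not settled here.
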